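# Exact Training of One-hidden-layer ReLU Networks on Perturbed Data in the Square Root of Brute-force Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a one-hidden-layer ReLU network with $K$ neurons, $N$ samples in $\mathbb R^D$ cut the weight space into $\Theta(N^{KD})$ regions. Known exact training algorithms visit all of them. We prove that after a small Gaussian perturbation of an arbitrary bounded dataset, an exact global minimizer of the squared loss can be found with high probability in $N^{KD/2+1+o(1)}$ operations, for fixed $D$ and $K\ge4$. We assume no teacher network, no regularization and no bound on the weights. The algorithm lists all local minima with bounded outputs, differentiable or not. For even $K$ its listing time is optimal up to a factor $N^{1+o(1)}$. Without the perturbation, the list can have order $N^{KD}$ entries.

## I. Introduction

A main reason to study the loss landscape of a neural network is the hope that knowing where its local minima lie will lead to an algorithm that cannot be trapped by them. Liu [1] stated this aim and took a first step for one-hidden-layer ReLU networks. Each neuron lies in a cell of the arrangement defined by the samples. Once the cells are fixed, the loss is convex in the products of the two layers' weights. Its least-squares solution is a *genuine* local minimum if it lies in the cells that define it, and minima on cell boundaries obey similar conditions. Experiments in [2] suggest that genuine minima are rare.

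This rarity has not led to a faster algorithm. The criterion of [1] examines one choice of cells at a time, and there are $\Theta(N^{KD})$ choices. The exact algorithm of Arora et al. [3] also enumerates them all. To our knowledge, no smaller exponent is known for general labels, even on random inputs.

We show that the genuineness test can be applied to large groups of cells at once, and that on perturbed data this halves the exponent. Our contributions are as follows.

- We find an exact global minimizer, for networks with an output bias, in $N^{KD/2+1+o(1)}$ operations when $K\ge4$. The labels may be any bounded signal plus noise.
- In the same time we list all local minima with bounded outputs, with or without an output bias. We also prove that, with an output bias, every global minimizer has bounded outputs, however large its weights are.
- We show that the listing time is nearly optimal for even $K$, and that listing needs the perturbation.

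Section II gives the model and preliminaries, and Section III states the algorithmic theorems. Section IV covers weight space by boxes, and Section V searches one box. Section VI bounds the outputs of global minimizers. Section VII gives the lower bounds. Deferred proofs are in Section VIII, and Section IX discusses related work.

## II. Network Model and Preliminaries

### A. Cells and Local Minima

The inputs are $x_i=(\xi_i,1)\in\mathbb R^d$ for $i\in[N]$, where $d=D+1\ge2$. They form the rows of $X$. The outputs and the loss are

$$f_i=b+\sum_{j=1}^K z_j[w_j\cdot x_i]_+,\qquad L=\frac1N\|y-f\|^2 .$$

The model of [1] omits the output bias $b$. We fix $K$ and $d$ and take $N$ large. Constants $c,C>0$ depend only on $K,d$ and may change from line to line. We count operations on a real RAM with square roots.

Except in Theorem 4(b), any $d$ of the $x_i$ are linearly independent. The hyperplanes $x_i^\perp$ then cut $\mathbb R^d$ into $\Theta(N^D)$ open *cells*. The *activation set* of $w$ is $S(w)=\{i:w\cdot x_i>0\}$. By shifting the last coordinate of $w$ slightly, one sees that every activation set belongs to a cell and that its complement is again an activation set. We use the pseudometric

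$$\rho(S,S')=\min\big(|S\triangle S'|,\ N-|S\triangle S'|\big),$$

and always put $S_0=\emptyset$.

Let $X_S$ be $X$ with the rows outside $S$ set to zero. With $R_j=z_jw_j$, as in [1], we have $f=b\mathbf 1+\sum_jX_{S(w_j)}R_j$. If $w$ lies in the cell of $S$, then for any $R$ and all large $t$,

$$[X(tw+R)]_+-[X(tw)]_+=X_SR. \tag{1}$$

A point is *proper* if every $R_j\neq0$. Deleting the other neurons from a local minimum leaves a proper local minimum of a narrower network, with the same outputs. The *pattern* of a proper point consists of the signs $s_j$ of the $z_j$ and the signs of all $w_j\cdot x_i$. Put $\theta_j=|z_j|w_j$, $r=y-f$ and $P_j=\{i:w_j\cdot x_i=0\}$.

The next lemma is essentially known [1], [4].

**Lemma 1.** *A proper point is a local minimum if and only if the following hold. First, $\sum_ir_i=0$ when $b$ is present. Second, for each $j$ we have $s_jr_i\le0$ on $P_j$, and there are $t_{ij}\in[0,1]$ with*

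$$\sum_{i\in S(w_j)}r_ix_i+\sum_{i\in P_j}t_{ij}r_ix_i=0. \tag{2}$$

*Proof.* A small change $h$ of $(b,\theta)$ changes $f$ by a positively homogeneous function $f'(h)$. It changes $NL$ by $-2r\cdot f'(h)+\|f'(h)\|^2$. So local minimality means $r\cdot f'(h)\le0$ for all $h$.

For neuron $j$ this reads $s_j\big(G\cdot h+\sum_{P_j}r_i[x_i\cdot h]_+\big)\le0$, where $G$ is the first sum in (2). Directions orthogonal to all $x_i$, $i\in P_j$, force $G=-\sum_{P_j}c_ix_i$. These $x_i$ are independent, so the condition becomes $s_jr_i\le s_jc_i\le0$ for each $i\in P_j$. ∎

By (2), the outputs of a local minimum are the projection of $y$ onto the span of the outputs that its pattern allows. A given pattern can therefore be tested in $O(N)$ operations. We compute the projection and check Lemma 1. Then we decide by linear programming in fixed dimension [5] whether a point with this pattern has these outputs. This is the genuineness test of [1], [2], and we call it the *pattern test*.

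### B. Perturbed Data

**Assumption 1.** The $\xi_i$ are independent. The average of their laws has a density between $\varphi/\kappa$ and $\kappa\varphi$, for some log-concave probability density $\varphi$. The labels are $y=\mu+\sigma\gamma$. Here $\mu\in[-1,1]^N$ is an arbitrary function of the inputs, $\gamma$ is an independent standard Gaussian vector, and $0<\sigma\le1$. Both $\kappa$ and $1/\sigma$ are $N^{o(1)}$.

This covers the smoothed model [6], in which arbitrary points of the unit ball receive independent Gaussian noise of any fixed positive variance. Indeed, condition on the likely event that all points lie in a ball of radius $O(\sqrt{\log N})$. They remain independent, and their densities are within a factor $e^{O(\sqrt{\log N})}$ of one truncated Gaussian.

Put $\Lambda=\kappa^2\log^3N$. The *rank* of sample $i$ for $w$ is the number of $i'$ such that $w\cdot x_{i'}$ lies between $0$ and $w\cdot x_i$, endpoints included. We call the inputs *regular* if they satisfy the following three conditions.

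- **(R0)** For every $u$, at least $N/\Lambda$ entries of $Xu$ have absolute value at least $\|Xu\|_\infty/\Lambda$.
- **(R1)** Let $k\le K$, $S_l=S(w_l)$ and $F=Xu_0+\sum_{l=1}^kX_{S_l}u_l$. Suppose that $j\ge1$ and $\rho(S_j,S_l)\ge n\ge\Lambda$ for all $l\in\{0,\dots,k\}\setminus\{j\}$. If $i$ has rank $m$ for $w_j$, then at least $n/\Lambda$ entries of $F$ have absolute value at least $|u_j\cdot x_i|/(\Lambda(1+m/n))$.
- **(R2)** Suppose that $m\ge1$, $|S(w)\triangle S(w')|\le m$ and $\rho(S(w),\emptyset)\ge\Lambda m$. Then every sample in $S(w)\triangle S(w')$ has rank at most $\Lambda m$ for $w$.

Condition (R1) says that the other neurons cannot hide the jump of $F$ across a well-separated hyperplane.

**Lemma 2.** *Under Assumption 1, the inputs are regular with probability $1-o(1)$.*

### C. Arrangements

A hyperplane *separates* two points that lie strictly on opposite sides of it. It *crosses* a set that it meets but does not contain. A *vertex* is a ray in which $D$ of the hyperplanes meet.

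**Lemma 3.** *Take $n$ hyperplanes through the origin of $\mathbb R^d$ in general position, and let $m\ge1$.*

*(a) At most $C(m^2+mn)^{D/2}$ vertices are separated from a given point of a cell by at most $m$ hyperplanes.*

*(b) At most $C(m^2+mn)^D\log^C(n+2)$ pairs of vertices are separated by at most $m$ hyperplanes.*

We also use the **cutting lemma** [7], [8]. Let $Q$ be a relatively open $k$-simplex crossed by $n$ weighted hyperplanes, and let $\lambda\ge2$. In $n\lambda^{O(1)}$ deterministic operations one can cover $Q$ by $O(\lambda^k)$ relatively open simplices contained in $Q$, each crossed by at most a $1/\lambda$ fraction of the weight. These simplices may have any dimension.

## III. Finding the Global Minimum and Listing Local Minima

The algorithms below are randomized. They are given the data, $K$ and $\kappa$, but not $\mu$. Probabilities are over the data and the algorithm's choices.

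**Theorem 1.** *Under Assumption 1, for networks with an output bias, an algorithm returns an exact global minimizer of $L$ within*

$$N^{\max(K,4)\,D/2+1+o(1)} \tag{3}$$

*operations, with probability $1-o(1)$.*

**Theorem 2.** *Under Assumption 1, with or without an output bias, let $\log N\le B\le N^{o(1)}$ be given. With probability $1-o(1)$, an algorithm lists within (3) operations the patterns of all proper local minima that have $\|f\|_\infty\le B$, at every width $k\le K$. The list has at most $N^{KD/2+o(1)}$ entries.*

The main idea is as follows. Suppose neuron $j$ is at distance $n_j$ from the nearest other neuron. By (R1), switching it on one sample moves the least-squares solution by roughly $n_j^{-1/2}$ standard deviations of the noise. We may therefore leave about $\sqrt{n_j}$ samples undecided and still know the solution to within the noise level. Only $N^{KD/2+o(1)}$ such partial patterns are needed. Inside each one, we refine the undecided samples gradually, and the noise eliminates candidates as fast as the refinement creates them.

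## IV. Covering Weight Space by Boxes

In Sections IV–VI the inputs are fixed and regular.

### A. Tiles

A *scale* is a power of two $\nu\in[1,N]$. For each scale, put

$$q=\min\big(1,\ \Lambda^2\log^2N/\sqrt\nu\big),$$

and let $\mathcal R$ contain each sample independently with probability $q$. We define the *tiles* $\Delta$ of scale $\nu$ and their *undecided sets* $T_\Delta$.

- If $q=1$, the tiles are the nonzero relatively open faces of the full arrangement, and $T_\Delta=\emptyset$. These tiles are *fine*.
- If $q<1$, the tiles are the closed $d$-dimensional cones in the barycentric subdivision of the arrangement of $\mathcal R$. The set $T_\Delta$ consists of the samples whose hyperplanes meet $\Delta\setminus\{0\}$. These tiles are *coarse*.

Choose $w_\Delta\in\Delta$, inside a cell if $\Delta$ is coarse, and put $S_\Delta=S(w_\Delta)$.

**Lemma 4.** *With probability $1-o(1)$, the following hold at every scale $\nu$.*

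*(i) Every tile has $|T_\Delta|\le\sqrt\nu/\Lambda^2$.*

*(ii) For every activation set $S$, at most $N^{D/2+o(1)}$ tiles have $\rho(S_\Delta,S)\le3\nu$.*

*(iii) At most $N^{D+o(1)}$ pairs of tiles have $\rho(S_\Delta,S_{\Delta'})\le3\nu$.*

*Proof.* Only $N^{O(1)}$ sets $W$ occur as the set of hyperplanes separating two points. By Chernoff's bound, with probability $1-O(N^{-2})$ we have $qN/2\le|\mathcal R|\le2qN$, and every such $W$ satisfies

$$|W\cap\mathcal R|\le2q|W|+C\log N,\qquad W\cap\mathcal R=\emptyset\ \Rightarrow\ |W|\le C(\log N)/q.$$

A hyperplane meeting a coarse tile away from the origin either contains one of its $d$ generating rays or separates two of them. No hyperplane of $\mathcal R$ separates two of them. Hence $|T_\Delta|\le C(\log N)/q$, which gives (i).

Assign to each tile a vertex of the arrangement of $\mathcal R$ in its closure. Each vertex is assigned $O(1)$ times. In (ii), take $w$ in the cell of $S$. The assigned vertex is separated from $w$ or from $-w$ by at most $4\nu$ sample hyperplanes. In (iii), the two vertices are separated, up to sign, by at most $5\nu$. At most $m=10q\nu+C\log N$ of these hyperplanes belong to $\mathcal R$. Since $q\nu\ge1$,

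$$m^2+m|\mathcal R|\le Cq^2\nu N\log^2N=N^{1+o(1)}.$$

Lemma 3 now gives (ii) and (iii). ∎

### B. Boxes

A *box* of width $k\le K$ consists of:

- signs $s_1,\dots,s_k$;
- a map $\pi:[k]\to\{0,\dots,k\}$, all of whose cycles have length two;
- scales $\nu_j$, equal on each cycle, and a tile $\Delta_j$ of each scale $\nu_j$.

Writing $S_j=S_{\Delta_j}$ and $T_j=T_{\Delta_j}$, we require

$$\rho(S_j,S_{\pi(j)})\le3\nu_j\ \text{ for all }j,\qquad \rho(S_j,S_l)\ge\nu_j/2\ \text{ for coarse }\Delta_j\text{ and all }l\ne j. \tag{4}$$

Here $l=0$ is included. A proper point *lies in* the box if its output signs are the $s_j$ and $w_j\in\Delta_j$ for all $j$.

**Lemma 5.** *Assume the conclusions of Lemma 4. Every proper point lies in a box. There are at most $N^{KD/2+o(1)}$ boxes, and they can be enumerated within (3) operations.*

*Proof.* Given a proper point, let $n_j$ be the distance from $S(w_j)$ to the nearest of $\emptyset$ and the other $S(w_l)$. Let $\pi(j)$ be the smallest index attaining it, with index $0$ for $\emptyset$. Along a cycle of $\pi$ all these distances are equal, and the rule for ties forces the cycle to have length two.

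Choose $\nu_j\le\max(1,n_j)<2\nu_j$ and a tile $\Delta_j\ni w_j$. By Lemma 4(i), $|S(w_j)\triangle S_j|\le n_j/4$. The original distance between neurons $j$ and $l$ is at least $\max(n_j,n_l)$. So replacing each $S(w_j)$ by $S_j$ multiplies every distance by a factor in $[1/2,3/2]$. This proves (4).

There are $N^{o(1)}$ choices of signs, map and scales. Choose the two tiles of each cycle in $N^{D+o(1)}$ ways, by Lemma 4(iii). Choose each remaining $\Delta_j$ after $\Delta_{\pi(j)}$ in $N^{D/2+o(1)}$ ways, by Lemma 4(ii). This gives the count.

There are $O(N^D)$ tiles per scale, so all tiles and their pairwise distances can be computed in $N^{2D+1+o(1)}$ operations. The choices above can then be read from tables. ∎

### C. The Network Inside a Box

Fix a box. Let $\theta=(b,\theta_1,\dots,\theta_k)$, where $\theta_j$ ranges over the linear span of $\Delta_j$. Put

$$A_0\theta=b\mathbf 1+\sum_js_jX_{S_j}\theta_j.$$

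A *switch* is a pair $\tau=(i,j)$ with $i\in T_j$. Define $v_\tau(\theta)=\theta_j\cdot x_i$ if $i\notin S_j$, and $v_\tau(\theta)=-\theta_j\cdot x_i$ if $i\in S_j$. Inside the box the outputs are

$$f(\theta)=A_0\theta+\sum_{\tau=(i,j)}s_j[v_\tau(\theta)]_+\,e_i, \tag{5}$$

where $e_i$ is the $i$th unit vector. We use (5) to define $f(\theta)$ outside the box as well.

**Lemma 6.** *For $\tau=(i,j)$ put $\beta_\tau=3\Lambda^{3/2}/\sqrt{\nu_j}$. Then $|v_\tau(\theta)|\le\beta_\tau\|A_0\theta\|$ for all $\theta$, and $\sum_\tau\beta_\tau\le1/4$.*

*Proof.* Some nonzero point of $\Delta_j$ is orthogonal to $x_i$. Moving it slightly gives $w'$ with $i\in S(w')\triangle S_j\subseteq T_j$. By (4), Lemma 4(i) and (R2), sample $i$ has rank at most $\Lambda|T_j|\le\nu_j/2$ for $w_{\Delta_j}$. Applying (R1) with $n=\nu_j/2$ gives

$$\|A_0\theta\|^2\ge\frac{\nu_j}{2\Lambda}\Big(\frac{\theta_j\cdot x_i}{2\Lambda}\Big)^2.$$

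This is the first claim. Lemma 4(i) gives $\sum\beta_\tau\le3K/\sqrt\Lambda\le1/4$. ∎

Thus every $v_\tau$ vanishes on $\ker A_0$. Pass to the quotient by this kernel, and choose coordinates $\theta\in\mathbb R^p$ with $A_0^TA_0=I$. Here $p\le Kd+1$. We regard $v_\tau$ as a vector of norm at most $\beta_\tau$.

For numbers $t_\tau\in[0,1]$, put $A_t=A_0+\sum_\tau s_jt_\tau e_iv_\tau^T$. Then $\|A_t-A_0\|\le1/4$, and the map $\theta\mapsto f(\theta)-A_0\theta$ is $1/4$-Lipschitz.

A *target* is a proper local minimum in the box with $\|f\|_\infty\le B$. Suppose $\|y\|_\infty\le B$. By Lemma 1, each target satisfies

$$A_t^Tr=0,\qquad\|r\|_\infty\le2B, \tag{6}$$

for some $t$ with $t_\tau=1$ where $v_\tau\cdot\theta>0$ and $t_\tau=0$ where $v_\tau\cdot\theta<0$. By general position, the vectors $v_\tau$ orthogonal to a target are linearly independent.

## V. Searching a Box

### A. The Search

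**Localization.** The map $\Phi(\theta)=A_0^Tf(\theta)$ is the identity plus a $1/4$-Lipschitz map. It is therefore a bijection, and $\|\Phi(\theta)-\Phi(\theta')\|\ge\frac34\|\theta-\theta'\|$. By (6), a target has

$$\|\Phi(\theta)-A_0^Ty\|=\|(A_0-A_t)^Tr\|\le B/2.$$

Iterate the contraction $\theta\mapsto\theta-\Phi(\theta)+A_0^Ty$ from $0$. After $O(\log N)$ steps we have a point $\theta_c$ with $\|\Phi(\theta_c)-A_0^Ty\|\le B/4$. All targets lie within distance $B$ of $\theta_c$.

Fix a triangulation of the unit grid cubes of $\mathbb R^p$. The *roots* are its relatively open simplices in the cubes that meet this ball.

**Refinement.** Give the hyperplane $v_\tau^\perp$ weight $\beta_\tau$. Add the axis-parallel hyperplanes with spacing $1/N$, each of weight $1/N$. Put

$$\lambda=\lceil\log N\rceil,\qquad\epsilon_\ell=(p+1)\lambda^{-\ell}.$$

Roots have level $0$ and are crossed by weight at most $\epsilon_0$. The *children* of a simplex are obtained by applying the cutting lemma to the hyperplanes that cross it.

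A simplex of level $\ell$ is thus crossed by weight at most $\epsilon_\ell$. Because of the added hyperplanes, its diameter is at most $2\sqrt p\,\epsilon_\ell$. We stop at the first level with $\epsilon_\ell<N^{-1/2}$, so there are $O(\log N/\log\log N)$ levels. Since every $\beta_\tau>N^{-1/2}$, no $v_\tau^\perp$ crosses a simplex of the last level.

**Pruning.** Let $Q$ have level $\ell$ and barycenter $\theta_Q$. Put $P(Q)=\{\tau:Q\subseteq v_\tau^\perp\}$. Let $A_Q$ be $A_t$ with $t_\tau=1$ if $v_\tau\cdot\theta_Q>0$, and $t_\tau=0$ otherwise. We say that $Q$ *passes* if the $v_\tau$, $\tau\in P(Q)$, are independent and

$$A_Q^T\big(y-f(\theta_Q)\big)\ \in\ \sum_{\tau\in P(Q)}[-2B,2B]\,v_\tau+[-3B\epsilon_\ell,\,3B\epsilon_\ell]^p. \tag{7}$$

Only simplices that pass are refined. A passing simplex of the last level fixes the sign of every switch. Together with the tiles, it determines a pattern, to which we apply the pattern test.

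### B. Correctness and Cost

**Lemma 7.** *Let $\mathcal E$ be the event that $\|y\|_\infty\le B$ and $\|A_0^T(y-\mu)\|\le B$. On $\mathcal E$, the search finds the pattern of every target. The expected number of simplices examined on $\mathcal E$ is $N^{o(1)}$, uniformly over boxes.*

*Proof.* **Correctness.** Let $Q$ contain a target $\theta$, with $t$ and $r$ as in (6). Then

$$A_Q^T\big(y-f(\theta_Q)\big)=A_Q^T\big(f(\theta)-f(\theta_Q)\big)+(A_Q-A_t)^Tr.$$

The first term has norm at most $(5/4)^2\cdot2\sqrt p\,\epsilon_\ell\le B\epsilon_\ell$. A switch contributes to the second term only if its hyperplane meets $Q$. Those containing $Q$ contribute a point of the first set in (7). Those crossing $Q$ contribute a vector of norm at most $2B\epsilon_\ell$. So $Q$ passes.

**The chance of passing.** The unpruned tree below each simplex of the grid does not depend on $y$. For a fixed $Q$, the left side of (7) is Gaussian with covariance $\sigma^2A_Q^TA_Q\succeq\frac9{16}\sigma^2I$. Its density is therefore at most $\sigma^{-p}$.

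Suppose the $v_\tau$, $\tau\in P(Q)$, are independent. The right side of (7) is a zonotope with at most $2p$ generators. Its volume is a sum of determinants, and Hadamard's inequality gives

$$\Pr(Q\text{ passes})\le(CB/\sigma)^p\,\epsilon_\ell^p\prod_{\tau\in P(Q)}\max(1,\beta_\tau/\epsilon_\ell). \tag{8}$$

**Summing over the tree.** Let $Q_0\supseteq\dots\supseteq Q_{\ell-1}$ be the ancestors of $Q$, and put

$$\omega(Q)=\prod_{h<\ell}\lambda^{-\dim Q_h}.$$

Each $Q_h$ has at most $C\lambda^{\dim Q_h}$ children. Hence the sum of $\omega(Q)$ over the level-$\ell$ descendants of one root is at most $C^\ell$.

If $\tau\in P(Q)$ and $\beta_\tau>\epsilon_h$, then $v_\tau^\perp$ meets $Q_h$ but is too heavy to cross it. So it contains $Q_h$. By independence,

$$\dim Q_h\le p-\#\{\tau\in P(Q):\beta_\tau>\epsilon_h\}.$$

For each $\tau$, at least $\log_\lambda(\beta_\tau/\epsilon_\ell)-1$ indices $h<\ell$ have $\beta_\tau>\epsilon_h$. Therefore

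$$\omega(Q)\ge\lambda^{-p\ell}\,\lambda^{-p}\prod_{\tau\in P(Q)}\max(1,\beta_\tau/\epsilon_\ell).$$

Comparing with (8), we get $\Pr(Q\text{ passes})\le(CB\lambda/\sigma)^p\omega(Q)$. The expected number of passing simplices at level $\ell$ below one root is thus at most $(CB\lambda/\sigma)^pC^\ell=N^{o(1)}$.

On $\mathcal E$, every root lies within $O(B)$ of the fixed point $\Phi^{-1}(A_0^T\mu)$. So the roots belong to a fixed family of $O(B^p)$ simplices. Finally, each examined simplex is a root or one of the $O(\lambda^p)$ children of a passing simplex. ∎

**Proof of Theorem 2.** Build the tiles, enumerate the boxes and search each one. Keep the patterns that pass the pattern test and have $\|f\|_\infty\le B$.

The conclusions of Lemmas 2 and 4 hold with probability $1-o(1)$. Since $B\ge\log N$ and there are polynomially many boxes, $\mathcal E$ holds for all boxes at once with probability $1-o(1)$. Lemmas 5 and 7 then show that the list is complete. By Markov's inequality, at most $N^{KD/2+o(1)}$ simplices are examined in total, with probability $1-o(1)$. Each costs $N^{1+o(1)}$ operations and yields at most one pattern. ∎

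## VI. Global Minimizers Have Bounded Outputs

The possible output vectors form a finite union of polyhedral cones, so a global minimizer exists. Comparing it with the zero network gives only $\|f\|_\infty\le2\sqrt N\|y\|_\infty$. Nearly coincident neurons with huge weights can in fact produce narrow spikes. We show that an optimal network has no tall ones.

**Theorem 3.** *For regular inputs, any labels, and networks with an output bias, every global minimizer satisfies $\|f\|_\infty\le\Lambda^C\|y\|_\infty$.*

*Proof.* Put $Y=\|y\|_\infty$ and $S_j=S(w_j)$. Write $U\lesssim V$ for $U\le\Lambda^CV$.

Sort the numbers $1$, $N$ and the nonzero distances $\rho(S_j,S_l)$, $0\le j,l\le K$. A *gap* is a pair of consecutive values $a<a^+$ with $a^+\ge\Lambda^3a$. There are $O(1)$ gaps.

At a gap, the relation $\rho(S_j,S_l)\le a$ is an equivalence on $\{0,\dots,K\}$. Choose a representative of each class, taking $0$ for its own class. In $f=b\mathbf 1+\sum X_{S_j}R_j$, replace each $S_j$ by the representative's set or its complement, whichever differs from $S_j$ in at most $a$ samples. The result is

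$$g=Xu_0+\sum_{\mathcal C\not\ni0}X_{S_{\mathcal C}}J_{\mathcal C},\qquad J_{\mathcal C}=\sum_{j\in\mathcal C}\pm R_j,$$

where $S_{\mathcal C}$ is the set of the representative of the class $\mathcal C$. The vector $g$ differs from $f$ in at most $Ka$ entries. Up to sign, $J_{\mathcal C}$ does not depend on the representative.

We prove two claims by induction, from the largest gap down.

- **(I)** $\|g\|_\infty\lesssim Y$ for every choice of representatives.
- **(II)** There is a set $Z$ with $|Z|\le Ka$ such that $|f_i|\lesssim Y$ outside $Z$ and $\sum_Zf_i^2\lesssim aY^2$.

Let $\bar a$ be the lower end of the next larger gap, or $\bar a=N$ if there is none. Then $a\le\bar a\lesssim a^+$. Claim (II) holds for $\bar a$. When $\bar a=N$, it holds with $Z=[N]$, by comparison with the zero network.

**Step 1: the jumps.** By (II) for $\bar a$ and Chebyshev's inequality, all but $a^+/(3\Lambda)$ entries of $f$ are $\lesssim Y$ in absolute value. Also $Ka\le a^+/(3\Lambda)$. So fewer than $a^+/\Lambda$ entries of $g$ exceed $\Lambda^CY$ in absolute value. Apply (R1) to $g$ with $n=a^+$, for every choice of representatives. For each class $\mathcal C\not\ni0$ we obtain

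$$|J_{\mathcal C}\cdot x_i|\lesssim Y\quad\text{if $i$ has rank at most $\Lambda^2\bar a$ for some $w_j$, }j\in\mathcal C. \tag{9}$$

**Step 2: claim (I).** If $\bar a=N$, then (9) covers all samples. Hence $Xu_0$ exceeds $\Lambda^CY$ in absolute value on fewer than $N/\Lambda$ samples, and (R0) bounds it everywhere.

Otherwise, let $\bar g$ be the vector built at the larger gap. Then

$$g-\bar g=\sum_{\mathcal C\not\ni0}(X_{S_{\mathcal C}}-X_{S'_{\mathcal C}})J_{\mathcal C},\qquad|S_{\mathcal C}\triangle S'_{\mathcal C}|\le\bar a,$$

where $S'_{\mathcal C}$ is the set of the larger class's representative, or its complement. Samples in $S_{\mathcal C}\triangle S'_{\mathcal C}$ have rank at most $\Lambda\bar a$ for the representative of $\mathcal C$. This is immediate if the larger class contains $0$, since $S'_{\mathcal C}$ is then $\emptyset$ or $[N]$. Otherwise it follows from (R2). Now (9) and (I) for $\bar g$ give (I).

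**Step 3: a competing network.** We realize $g$ class by class, using no more neurons than each class has.

The class of $0$ contributes an affine function, which is zero if the class has no neuron. One neuron that is active on all samples, together with the output bias, realizes any affine function.

Any other class has two sides: the neurons whose sets are near $S_{\mathcal C}$, and those whose sets are near its complement. A side with at least two neurons can realize its contribution, by (1). If exactly one side is a single neuron, we choose that neuron as representative and leave it unchanged.

The remaining case is a class with one neuron on each side, say the representative $j$ and another neuron $l$. We keep both unchanged. Here $J_{\mathcal C}=R_j-R_l$. Their output differs from their contribution to $g$ only on $W=S_l\triangle S_j^c$, and there by $|R_l\cdot x_i|$ in absolute value. By (R2), each $i\in W$ has rank at most $\Lambda a$ for $w_l$. The numbers $w_j\cdot x_i$ and $w_l\cdot x_i$ have weakly equal signs on $W$, and weakly opposite signs outside $W$.

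- If $z_jz_l\le0$, then $|R_l\cdot x_i|\le|J_{\mathcal C}\cdot x_i|$ on $W$.
- If $z_jz_l>0$, take $i\in W$ with $w_l\cdot x_i\ne0$. Choose $i'\notin W$ on the same side of $w_l$ as $i$, at least as far from the hyperplane, and of rank at most $\Lambda^2a$. It exists because $|W|\le a$ and each side has at least $a^+-D$ samples. Then $|R_l\cdot x_i|\le|R_l\cdot x_{i'}|\le|J_{\mathcal C}\cdot x_{i'}|$.

In both cases (9) bounds the difference by $\Lambda^CY$.

We have built a network of width at most $K$ whose outputs $\tilde g$ satisfy $\|\tilde g\|_\infty\lesssim Y$. They agree with $f$ outside a set $Z$ of at most $Ka$ samples. Since $f$ is optimal,

$$\sum_Z(y_i-f_i)^2\le\sum_Z(y_i-\tilde g_i)^2\lesssim aY^2.$$

This gives (II) and completes the induction.

The smallest gap has $a\lesssim1$, so (II) proves the theorem. If there is no gap, then $N\lesssim1$ and comparison with the zero network suffices. ∎

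**Proof of Theorem 1.** With probability $1-o(1)$, the inputs are regular and $\|y\|_\infty\le\log N$. Run the algorithm of Theorem 2 with $B=\Lambda^C\log N$. By Theorem 3, a global minimizer, with its vanishing neurons deleted, has a pattern on the list. The pattern test supplies weights for every listed pattern. Return those of least loss. ∎

## VII. Lower Bounds for Listing

**Theorem 4.** *The following hold with or without an output bias.*

*(a) Under Assumption 1, with probability $1-o(1)$, the differentiable proper local minima with $\|f\|_\infty\le\Lambda^C\log N$ take at least $cN^{\lfloor K/2\rfloor D}$ distinct loss values.*

*(b) For infinitely many $N$, some dataset with inputs and labels bounded by $C$ has at least $cN^{KD}$ patterns of proper local minima with $\|f\|_\infty\le C$.*

*Proof.* (a) Put $k=\lfloor K/2\rfloor$. For activation sets $S_1,\dots,S_k$, let $E$ be the space of vectors $b\mathbf 1+\sum X_{S_j}u_j$. By (1), two neurons in each of the $k$ cells can realize the projection of $y$ onto $E$. If $K$ is odd, put the last neuron in the cell of $\emptyset$. All nearby networks have outputs in $E$, so this is a differentiable local minimum.

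The space $E$ contains the indicator vector of every $S_j$, and it contains at most $2^{\dim E}$ vectors with entries in $\{0,1\}$. So each space arises from $O(1)$ tuples. Distinct spaces give distinct losses almost surely, since the losses are distinct quadratic forms in $y$.

By Lemma 3(a), at most $C\sqrt\varepsilon N^D$ cells are within distance $\varepsilon N$ of a given activation set. For a small constant $\varepsilon$, at least half of the $\Theta(N^{kD})$ tuples therefore have $S_0,\dots,S_k$ pairwise at distance at least $\varepsilon N$. For these, (R1) gives $\|Xu_j\|_\infty\le\Lambda^C\|f\|/\sqrt N$, and the same bound follows for $|b|$. Finally, $\|f\|\le\|y\|\le\sqrt N\log N$ with probability $1-o(1)$.

(b) Let $\zeta\ge0$ be a sawtooth function with slopes $\pm1$. It has $n+1$ adjacent teeth in each interval $[j-\eta,j+\eta]$, $j\in[K]$, and vanishes elsewhere. Write

$$-\zeta(a)=\sum_s(r_s/s)[a-s]_+,$$

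where $s$ runs over its breakpoints. Then $|r_s|\le C$, and $\sum r_s=0$ because $\zeta$ has compact support.

On each coordinate axis of $\mathbb R^D$, place a sample at position $1/s$ with value $r_s$. Put $w^{(j)}=(j,\dots,j,-1)$. Add $K+1$ fixed samples with value $r_i=0$, off the hyperplanes of the $w^{(j)}$, on which the constant and the functions $[w^{(j)}\cdot x]_+$ are independent. Thus $N=\Theta(n)$, and for $w=(a_1,\dots,a_D,-1)$,

$$r\cdot[Xw]_+=-\sum_h\zeta(a_h).$$

Take $y=r+\varepsilon\sum_j[Xw^{(j)}]_+$. For each $j$, choose the first $D$ coordinates of $w_j$ among the $n$ zeros between teeth near $j$, and let its last coordinate be $-1$. This gives $n^{KD}$ different patterns. In each, $r$ is orthogonal to $\mathbf 1$ and to every $[Xw_j]_+$.

Fit the output layer by least squares. For small $\eta$, all $z_j$ are positive. The residual $r'$ tends to $r$ as $\varepsilon\to0$.

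The derivative of $r\cdot[Xw]_+$ at $w_j$ in a direction $(h,0)$ is $-\|h\|_1$. For small $\varepsilon$, the same derivative with $r'$ in place of $r$ is still nonpositive. Adding a multiple of $w_j$ to the direction does not change it, because $r'\cdot[Xw_j]_+=0$. The first-order criterion in the proof of Lemma 1 shows that each choice is a local minimum. ∎

## VIII. Missing Proofs

### A. Proof of Lemma 3

We follow Clarkson and Shor [9]. Keep each hyperplane independently with probability $1/(m+1)$, and let $n'$ be the number kept.

A vertex counted in (a) becomes a vertex of the cell containing the given point with probability at least $(m+1)^{-D}/e$. By the upper bound theorem [10], that cell has $O(1+n'^{\lfloor D/2\rfloor})$ vertices. Taking expectations bounds the count by $Cm^D(1+n/m)^{D/2}$.

A pair counted in (b) becomes a pair of vertices of one cell with probability at least $(m+1)^{-2D}/e$. Aronov, Matoušek and Sharir [11] proved that for $n'$ hyperplanes in $\mathbb R^D$, $D\ge2$, the sum over cells of the squared number of faces is $O(n'^D\log^{\lfloor D/2\rfloor-1}n')$. For $D=1$ the bound $O(n')$ is trivial. Apply this in the two affine charts given by a generic equator of the sphere, and take expectations. ∎

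### B. Proof of Lemma 2

Write $\varphi(\Omega)$ for the mass of a set, and regard each weight vector as an affine function of $\xi$. We use two standard facts about an isotropic log-concave density $\psi$ on $\mathbb R^D$.

- **(F1)** $\psi(x)\le Ce^{-c|x|}$ [12]. Consequently $\sup\psi\ge c$.
- **(F2)** For nonzero affine $u$, the set where $|u|$ is at most $\varepsilon$ times its root mean square has mass at most $C\varepsilon$ [13].

The normalized restriction of $\varphi$ to a convex set is log-concave, so both facts apply to it in its isotropic coordinates.

**Two likely events.** The relative Vapnik–Chervonenkis inequality [14] gives, with probability $1-o(1)$,

$$\frac{N\varphi(\Omega)}{2\kappa}-C\log N\le\#\{i:\xi_i\in\Omega\}\le2\kappa N\varphi(\Omega)+C\log N \tag{10}$$

for all Boolean combinations $\Omega$ of at most $K+2$ halfspaces. Its symmetrization proof exchanges each point with its own independent copy, so identical distributions are not needed.

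By (F1), with probability $1-o(1)$ every sample lies in the convex set $\{\varphi\ge N^{-C}\sup\varphi\}$, which we call the *bulk*. Let $\Omega$ be convex with positive mass, and let $\xi\in\Omega$ be a bulk point. By (F1) again, $|\xi|\le C\log N$ in the isotropic coordinates of $\varphi|_\Omega$. Hence, for every affine $u$,

$$|u(\xi)|\le C\log N\cdot\operatorname{rms}_\Omega(u). \tag{11}$$

Taking $\Omega=\mathbb R^D$ and using (F2) and (10) proves (R0).

**A ball in a slab.** Let $\Sigma=\{-h_-\le w\le h_+\}$ have equal positive mass on the two sides of $\{w=0\}$. Use the isotropic coordinates of $\varphi|_\Sigma$, with density $\psi$, and scale $w$ to have unit gradient.

By (F1), for a small constant $c$ the convex set $\{\psi\ge c\}$ lies in a ball of radius $C$ about the origin and has mass at least $3/4$. Its two halves have volume bounded below, so each contains a ball of radius bounded below. By convexity, there is a ball $U\subseteq\Sigma$ of radius $\varrho\ge c$, centered on $\{w=0\}$, on which $\psi\ge c$.

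**Proof of (R1).** Put $w=w_j$ and $H_l=\{w_l>0\}$, with $H_0=\emptyset$. By (10), for $l\ne j$, both $H_j\triangle H_l$ and its complement have mass at least $n/(4\kappa N)$. Take the slab $\Sigma$ with mass $\delta=n/(C_1\kappa N)$ on each side, for a large constant $C_1$.

Ignore any $w_l=0$. Normalize every other $w_l$ so that its gradient and its value at the center of $U$ together form a unit vector. We claim that for $l\ne j$, the maximum of $|w_l|$ on the disc $U\cap\{w=0\}$ is at least a constant $\varepsilon_0>0$.

Suppose not. After multiplying $w_l$ by a nonzero scalar, we have $|w_l-w|\le C\varepsilon_0(1+|x|)$. Let $\Gamma=\{w\ge0,\ w_l\le\varrho/2\}$. By Prékopa's theorem,

$$\chi(s)=\varphi\big(\Gamma\cap\{s\le w\le s+\varrho/4\}\big)/\varphi(\Sigma)$$

is log-concave for $s\ge0$. It is at most $1$ for $s\le3\varrho/4$, since the set then lies in $\Sigma$.

For small $\varepsilon_0$, the set at $s=0$ contains half of the ball of radius $\varrho/4$ concentric with $U$. So $\chi(0)\ge c$. On the set at $s=3\varrho/4$ we have $|x|\ge c/\varepsilon_0$. So (F1) gives $\chi(3\varrho/4)\le\chi(0)/2$ for small $\varepsilon_0$. Log-concavity now makes $\chi$ decay geometrically, and $\varphi(\Gamma)\le C\delta$.

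The set $\Gamma$ contains $\{w>0\ge w_l\}$. The other side is symmetric. Thus $H_j$ is within mass $C\delta$ of $H_l$ or of its complement, with $C$ independent of $C_1$. For large $C_1$ this is a contradiction, which proves the claim.

By the claim and (F2) for the uniform law on the concentric disc of half the radius, some point of that disc has $|w_l|\ge c$ for all $l\ne j$. A ball $U'\subseteq U$ of constant radius around it meets no other hyperplane. The two halves of $U'$ each have mass at least $c\delta$. On them, the formula for $F$ is given by affine functions $F_+$ and $F_-$ with $F_+-F_-=u_j$. One of these, say $F_+$, satisfies $|F_+(\xi_i)|\ge|u_j\cdot x_i|/2$.

Let $\Omega$ be the smallest slab parallel to $\Sigma$ that contains $\Sigma$ and $\xi_i$. By (10), $\varphi(\Omega)\le C\kappa^2(1+m/n)\delta$. By (11) and (F2) on $\Omega$, the inequality

$$|F_+|\ge\frac{c\,|u_j\cdot x_i|}{\kappa^2(1+m/n)\log N}$$

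holds on at least half the mass of the positive half of $U'$. Consider the points that satisfy this inequality and lie on the same side of every hyperplane as that half-ball. They form a set of mass at least $c\delta$. By (10) it contains at least $cn/\kappa^2-C\log N\ge n/\Lambda$ samples. This proves (R1).

**Proof of (R2).** Samples on $\{w=0\}$ have rank at most $D$. Suppose a sample $\xi$ with $w(\xi)>0\ge w'(\xi)$ has rank above $\Lambda m$. The case $w(\xi)<0<w'(\xi)$ is symmetric.

By (10), there is a slab $\Sigma$ with mass $\Lambda m/(4\kappa N)$ on each side and with $h_+\le w(\xi)$. Also by (10), the set $W=\{w>0\}\triangle\{w'>0\}$ has mass at most $C\kappa m(\log N)/N$. In the coordinates of $\Sigma$, this gives

$$\psi(W)\le C/\log^2N. \tag{12}$$

Some sample lies outside both activation sets. The segment joining it to $\xi$ meets $\{w=h_+\}$ at a bulk point $\xi'$. This point satisfies $w'(\xi')\le0$, $w(\xi')\ge\varrho$ and $|\xi'|\le C\log N$.

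Put $s=c/\log N$. Consider the layer $\{-s\varrho<w\le0\}$ in the ball concentric with $U$ of half the radius. It has volume at least $cs$. By (12), $w'\le0$ on all but volume $C/\log^2N$ of it.

The map $x\mapsto(1-s)x+s\xi'$ preserves $\{w'\le0\}$ and sends this layer into $U\cap\{w>0\}$. Hence $\psi(W)\ge c/\log N$, which contradicts (12). ∎

## IX. Related Work

**Exact training.** Arora et al. [3] train a network of width $K$ in $N^{KD}\operatorname{poly}(N)$ time by enumerating activation sets. Myrisiotis [15] treats general fixed architectures with a ReLU output, with a sample exponent that still includes every hidden input weight. Exact training is W[1]-hard in the dimension already for one neuron [16]. It is NP-hard with two inputs when the width grows [17].

Convex reformulations [18] solve a different problem, with weight decay and enough neurons. Learning algorithms such as [19] use labels generated by a network and return an approximation.

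**Loss landscape.** The cell decomposition and the notion of a genuine minimum come from [1], [2]. Most activation patterns contain no bad differentiable minimum under mild overparameterization [20]. Wang, Díaz and Jiang [21] show by a Kac–Rice calculation that robust phase retrieval has polynomially many sharp spurious minima in expectation. Their calculation shows the same $\sqrt N$ fluctuation of the gradient that underlies our exponent.

Identity (1) is the cone decomposition of gated ReLUs [22]. Placing samples on the coordinate axes to multiply local minima goes back to [23]; see also [15], [24].

**Smoothed analysis and geometry.** The perturbation model is due to Spielman and Teng [6]. Solving an exact problem by listing candidates that noise makes scarce follows the strategy of Beier and Vöcking for knapsack [25]. Random sampling of arrangements and hierarchical cuttings are from [7]–[9]. Leverage scores, which our $\beta_\tau$ resemble, are used in [15] to locate the samples that a ReLU can miss.

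**Comparison with this work.** Earlier exact algorithms apply to every dataset and pay for every activation pattern. We give up worst-case inputs and halve the exponent, while keeping an exact optimum, unrestricted weights and an arbitrary signal. The new ingredients are the cover by boxes adapted to the distances between neurons, the pruning analysis that includes non-differentiable minima, and the output bound for global minimizers.

## X. Conclusions

On perturbed data, testing genuineness on groups of cells reduces exact training from $N^{KD+O(1)}$ to $N^{KD/2+1+o(1)}$ operations for $K\ge4$. For even $K$, no algorithm that lists the bounded local minima can be faster by more than a factor $N^{1+o(1)}$.

The results have three limits. The width and dimension are fixed. The answer is correct with high probability but comes without a certificate. Theorem 1 uses the output bias, in Step 3 of Theorem 3; without that bias we find the best local minimum with bounded outputs. Our lower bound concerns listing only, and it remains open whether the global minimum alone can be found faster.
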